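# Higher order boundary bias reduction in several dimensions: which kernels allow it?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which kernels allow the derivative-based boundary correction of Bearse and Rilstone to be used on every convex body in $\mathbb R^d$, in the sense that its moment matrix has a uniformly bounded inverse for small window widths. For a correction of order $s$ we consider nonnegative $C^s$ kernels that are positive at the origin and decay exponentially with their derivatives. When $d\ge3$ and $s\ge3$, only Gaussian and variance-gamma kernels can have this property. All Gaussian kernels have it, as do spherical variance-gamma (Matérn) kernels of high enough smoothness. A compactly supported kernel of this class with the property exists if and only if $d\le2$ or $s\le2$.

## 1. Introduction

A common way to remove the boundary bias of a kernel estimator is to multiply the kernel by a polynomial. This goes back to Gasser and Müller (1979). Multivariate versions are given by Müller and Stadtmüller (1999) and Hazelton and Marshall (2009). Local polynomial methods are closely related; see Ruppert and Wand (1994) and, for density estimation on complicated domains, Bertin and Klutchnikoff (2026). With a nonnegative weight, the polynomial is found by inverting a Gram matrix, so its existence is not in question.

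Jones (1993) instead combined a kernel with its derivative, and Bearse and Rilstone (2009) extended this to any order. Their correction needs only the ordinary kernel estimate and its derivatives at the point of interest. The matrix to be inverted is no longer a Gram matrix. They work on a half-line and assume that the inverse exists and is bounded.

Their formula makes sense in any dimension. In this paper we ask which kernels satisfy their assumption whatever the shape of a convex support. We know of no earlier treatment of this question.

Let $Y_1,\dots,Y_N$ be i.i.d. with density $f$ on a convex body $\Omega\subset\mathbb R^d$, that is, a compact convex set with interior points. Let $K^{[s-1]}$ be the column of partial derivatives $\partial^\alpha K$, $|\alpha|<s$. For $y\in\Omega$ and a window width $\gamma$, put

$$Q_s(D)=\left[\int_D\partial^\alpha K(w)\frac{(-w)^\beta}{\beta!}\,dw\right]_{|\alpha|,|\beta|<s},\qquad D_{y,\gamma}=\frac{y-\Omega}{\gamma}. \tag{1.1}$$

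With $\Gamma=\mathrm{Diag}(\gamma^{d+|\beta|})$, the estimator of $f$ and its derivatives is

$$\tilde f^{[s-1]}(y)=\Gamma^{-1}Q_s(D_{y,\gamma})^{-1}\frac1N\sum_{i=1}^NK^{[s-1]}\left(\frac{y-Y_i}{\gamma}\right). \tag{1.2}$$

Call $K$ *universal of order $s$* if, for every convex body $\Omega$,

$$\limsup_{\gamma\to0}\ \sup_{y\in\Omega}\|Q_s(D_{y,\gamma})^{-1}\|<\infty, \tag{1.3}$$

where the norm is infinite if the matrix is singular. Suppose (1.3) holds and $f$ has bounded derivatives to order $s$ on $\Omega$. The Taylor expansion of Bearse and Rilstone then gives bias $O(\gamma^s)$ and variance $O(1/(N\gamma^d))$ for the density estimate, uniformly on $\Omega$.

We work with nonnegative $C^s$ kernels that are positive at the origin and decay exponentially with their derivatives. For $d\ge3$ and $s\ge3$ we show that a universal kernel must be Gaussian or variance-gamma, and that both types occur. Both thresholds are sharp, since compactly supported universal kernels exist whenever $d\le2$ or $s\le2$. For $d\ge3$, the product Epanechnikov kernel fails already at second order.

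The second order case shows what goes wrong. If $K=e^{-V}$ and $W$ has density proportional to $K$ on $D$, then

$$\det Q_2(D)=\Big(\int_DK\Big)^{d+1}\det\mathrm{Cov}(\nabla V(W),W). \tag{1.4}$$

On the line this is positive when $V$ is strictly convex. In the plane, take a thin convex set lying along a line through the origin, with a slightly bent midline. If $\nabla V$ maps the line to a curve that is not straight, the sign of (1.4) depends on the direction of the bend. A fixed planar support does not look like such a set as $\gamma\to0$. A fixed three-dimensional support can look like a cylinder over an arbitrarily good approximation to it.

The two conditions we extract from thin sets are Fourier analogues of linear regression and quadratic conditional variance. Characterizations of elliptical and normal laws by conditional moments are due to Kelker (1970), Hardin (1982) and Eaton (1986). Our proofs do not use their results.

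Section 2 constructs universal kernels. Section 3 proves the necessary conditions and treats the Epanechnikov kernel. Section 4 concludes.

## 2. Existence properties

Unless stated otherwise, a kernel satisfies the following assumption.

**(K)** $K\ge0$, $K(0)>0$, $\int K=1$ and $K\in C^s(\mathbb R^d)$. All partial derivatives of order at most $s$ are $O(e^{-c|w|})$ for some $c>0$.

A density is *variance-gamma* if its moment generating function near zero is

$$M(\zeta)=(1-a^T\zeta-\zeta^T\Sigma\zeta)^{-p},\qquad p>0,\quad \Sigma\text{ positive definite}. \tag{2.1}$$

See Kotz, Kozubowski and Podgórski (2001), where these are called generalized Laplace laws. Let $G$ be gamma distributed with shape and rate $\nu$. The *Matérn kernel* is the density

$$K(w)\propto E\big[e^{-|w|^2/(2G)}\big]. \tag{2.2}$$

It has $M(\zeta)=(1-|\zeta|^2/(2\nu))^{-\nu-d/2}$, and it satisfies (K) when $\nu>s$.

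Integration by parts shows that $Q_s(\mathbb R^d)$ is triangular with unit diagonal. A rotation of coordinates multiplies $Q_s(D)$ on each side by matrices not depending on $D$, and therefore preserves its determinant. Let $\mathcal S$ be the span of the entries of $K^{[s-1]}$. Then $Q_s(D)$ is singular exactly when a nonzero polynomial of degree less than $s$ is orthogonal to $\mathcal S$ on $D$.

Write $D_n\to D$ if the indicators converge almost everywhere. This implies $Q_s(D_n)\to Q_s(D)$. Call $D$ a *limit set* if $D_{y_n,\gamma_n}\to D$ for some convex body $\Omega$, some $y_n\in\Omega$ and some $\gamma_n\to0$.

For $\gamma\le1$, the set $D_{y,\gamma}$ is convex and contains $y-\Omega$, which contains $0$. By Blaschke's selection theorem, applied in each ball, every sequence $D_{y_n,\gamma_n}$ has a subsequence converging to a closed convex set that contains $0$ and has interior points. Hence *$K$ is universal if and only if $Q_s$ is nonsingular on every limit set*.

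**Proposition 1.** *Let $d,s\ge1$.*

*(a) Every Gaussian kernel is universal of order $s$.*

*(b) There is $\nu_0(d,s)$ such that the Matérn kernel is universal of order $s$ for all $\nu\ge\nu_0$.*

*(c) If $s\le2$, some compactly supported $C^\infty$ kernel is universal of order $s$.*

**Proof:** For a Gaussian kernel, $\mathcal S$ consists of the products $Kp$ with $\deg p<s$. Since $\int_DKp^2>0$ for $p\ne0$, part (a) follows.

For the other parts, write a polynomial as $p=\sum_{j<s}p_j$, with $p_j$ homogeneous of degree $j$. Suppose there are functions $\psi_0,\dots,\psi_{s-1}$ such that

$$\sum_{j<s}\psi_j(|w|)p_j(w)\in\mathcal S\quad\text{for every }p. \tag{2.3}$$

Suppose also that the quadratic form

$$\sum_{i,j<s}a_ia_j\int_0^R\psi_i(r)r^{i+j+d-1}\,dr \tag{2.4}$$

is positive definite for every $R\in(0,\infty]$. Let $D$ be a limit set and $p\neq0$. In polar coordinates, $\int_Dp\sum_j\psi_jp_j$ is the integral of (2.4) over unit vectors $e$, with $a_j=p_j(e)$ and $R$ the radial extent of $D$ in direction $e$. This is positive, so $K$ is universal.

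Put $\|\psi\|_*=\sup_{r\le1}|\psi(r)|+\int_1^\infty|\psi(r)|r^{2s+d}dr$. We claim that (2.4) is positive definite for all $R$ once every $\|\psi_j-e^{-r^2/2}\|_*$ is below a constant depending only on $d$ and $s$. With $m=\min(R,1)$, replace $a_j$ by $a_j/m^j$ and divide the form by $m^d$. When all $\psi_j=e^{-r^2/2}$, the result is at least

$$e^{-1/2}\int_0^1\Big(\sum_ja_jr^j\Big)^2r^{d-1}dr\ge c(d,s)|a|^2 .$$

Changing the $\psi_i$ changes each coefficient by at most $\|\psi_i-e^{-r^2/2}\|_*$. This proves the claim.

For (c), take $K\propto\psi_0(|w|)$ with $\psi_0(r)=e^{-r^2/2}\chi(r^2/L)$, where $\chi\ge0$ is a smooth cutoff equal to one near zero. Put $\psi_1=-\psi_0'/r$. Then (2.3) holds for $s\le2$, and both functions tend to $e^{-r^2/2}$ in $\|\cdot\|_*$ as $L\to\infty$.

For (b), take $\nu>s$ and $\psi_j(r)=E[G^{-j}e^{-r^2/(2G)}]$. Then $\psi_j'=-r\psi_{j+1}$. Integrating the $z$-derivative of $z^{\nu-j}e^{-\nu z-r^2/(2z)}$ over $(0,\infty)$ gives

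$$(\nu-j)\psi_j=\nu\psi_{j-1}-\tfrac12r^2\psi_{j+1}.$$

Consequently

$$\partial_i(\psi_jp_j)=\frac{\nu\,\partial_ip_j}{\nu-j}\,\psi_{j-1}-\left(w_ip_j+\frac{|w|^2\partial_ip_j}{2(\nu-j)}\right)\psi_{j+1}, \tag{2.5}$$

where the first term is absent for $j=0$. The two coefficients are homogeneous of degrees $j-1$ and $j+1$. By induction, every element of $\mathcal S$ has the form in (2.3). The entries of $K^{[s-1]}$ are linearly independent, and their number is the dimension of the space of polynomials $p$. So every function of that form lies in $\mathcal S$.

Finally, $z\mapsto\|z^{-j}e^{-r^2/(2z)}-e^{-r^2/2}\|_*$ is continuous, vanishes at $z=1$, and is at most $C(z^{-s}+z^{s+d+1})$. As $\nu\to\infty$, $G\to1$ in probability and each fixed positive or negative moment of $G$ stays bounded. Hence $\|\psi_j-e^{-r^2/2}\|_*\to0$. QED

In the plane there is more freedom. Let $\phi$ be the standard normal density.

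**Proposition 2.** *Let $d\le2$ and $s\ge1$. There is $\delta>0$ such that every $C^{2s}$ kernel with*

$$\sup_w\,(1+|w|)^{2s+1}\sum_{j\le2s}|\nabla^j(K-\phi)(w)|<\delta \tag{2.6}$$

*is universal of order $s$. In particular, some compactly supported $C^\infty$ kernels are.*

**Proof:** For $d=1$, every limit set contains $[0,1]$ or $[-1,0]$. The Gaussian Gram matrices of these sets are uniformly positive definite. So $Q_s^{-1}$ is uniformly bounded for $\phi$, and a small perturbation preserves invertibility.

Let $d=2$. We first show that every limit set $D$ is the plane, a half-plane or a wedge. Pass to a subsequence with $y_n\to y_*$.

- If $y_*$ is interior to $\Omega$, then $D$ is the plane.
- If $y_*$ is on the boundary and $(y_n-y_*)/\gamma_n$ has a bounded subsequence, then $D$ is a translate of the reflected tangent cone at $y_*$.
- Otherwise $\gamma_n=o(|y_n-y_*|)$. Along a subsequence, the discs of radius $R\gamma_n$ about $y_n$, for any fixed $R$, eventually meet at most one of the two boundary arcs issuing from $y_*$. The outer normals on that arc converge as $y_*$ is approached. So $D$ has at most one outer normal.

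Condition (2.6) is rotation invariant. A wedge containing $0$ may therefore be written, in coordinates $(t,u)$, as

$$D=\{|u-c|\le\epsilon\ell(t)\},\qquad \ell(t)=1+\sigma(t-1),$$

with $0<\sigma\le1$ and $|c|\le\epsilon$. If $\epsilon\ge1$, then $D$ contains one of the two triangles with vertices $(0,0),(1,0),(1,\pm1)$. After a rotation, so does any half-plane containing $0$, and so does the plane. The argument for $d=1$ covers these cases.

Let $\epsilon<1$, and let $P_j$ be the Legendre polynomials. The functions

$$q_{ij}=t^i\ell(t)^jP_j\Big(\frac{u-c}{\epsilon\ell(t)}\Big),\qquad i+j<s,$$

form a basis of the polynomials of degree less than $s$. This is the construction used for triangles in Koornwinder (1975). Rodrigues' formula gives $\int_Dhq_{ij}=\epsilon^{j+1}(2^jj!)^{-1}\Lambda_{ij}(h)$, where

$$\Lambda_{ij}(h)=\int_{\ell>0}t^i\ell(t)^{2j+1}\int_{-1}^1(1-z^2)^j(\partial_u^jh)\big(t,c+\epsilon\ell(t)z\big)\,dz\,dt. \tag{2.7}$$

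So it suffices to show that the matrix $[\Lambda_{ij}(\partial^\alpha K)]$ is nonsingular.

For $K=\phi$, this matrix is continuous on the compact set $0\le\epsilon\le1$, $0\le\sigma\le1$, $|c|\le1$. It is nonsingular for $\epsilon>0$, as in Proposition 1(a). For $\epsilon=0$, suppose all $\Lambda_{ij}(p\phi)$ vanish, where $p=\sum_jr_j(t)(u-c)^j$ and $\deg r_j<s-j$. If $j$ is the least index with $r_j\ne0$, then $r_j$ is orthogonal to all $t^i$, $i<s-j$, under a positive weight on $\{\ell>0\}$. This is impossible, so $p=0$.

The Gaussian matrix thus has a uniformly bounded inverse. By (2.6) and (2.7), replacing $\phi$ by $K$ changes each entry by $O(\delta)$, uniformly in the parameters. This proves the first assertion. Normalized smooth truncations of $\phi$ give the second. QED

## 3. Necessary conditions and example

Let $d\ge3$, write $w=(x,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $k(x)=\int K(x,z)\,dz$ be the planar marginal. For $D\subset\mathbb R^2$, let $\Delta_j(D)$ be the determinant of $Q_j(D)$ computed with $k$.

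Integrate by parts in $z$. The matrix $Q_s(D\times\mathbb R^{d-2})$ is then block triangular in the $z$-parts $\alpha'$ of the multi-indices, and

$$\det Q_s(D\times\mathbb R^{d-2})=\prod_{|\alpha'|<s}\Delta_{s-|\alpha'|}(D). \tag{3.1}$$

Each of $\Delta_1,\dots,\Delta_s$ occurs as a factor, and $\Delta_s$ occurs once.

Let $\mathcal W$ be the family of planar sets $\{x:n_i^Tx\le c_i,\ i=1,\dots,m\}$ such that all $c_i\ge0$ and some vector $v$ has $n_i^Tv<0$ for all $i$.

**Lemma 1.** *Let $h\not\equiv0$ be a $C^{n-1}$ function on $\mathbb R$ that decays exponentially with its first $n-1$ derivatives. Let $\mu\in\{1/2,3/2\}$. For all sufficiently negative $t_0$,*

$$\det\left[\int_{t_0}^\infty h^{(i)}(t)\,t^j(t-t_0)^\mu\,dt\right]_{0\le i,j<n}\ne0 .$$

**Proof:** The Fourier transform of $h$ is analytic, so $h$ has a first nonzero moment, say of order $m$. Put $I=\int t^mh/m!$ and $T=-t_0$. Column operations replace $t^j$ by $(T+t)^j$.

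The range $|t|>T/2$ contributes an exponentially small amount. On the rest, expand $(T+t)^{\mu+j}$ in powers of $t$. The first nonzero moment of $h^{(i)}$ has order $m+i$, so the $(i,j)$ entry is

$$(-1)^iI\,(\mu+j)_m\,(\mu+j-m)_i\,T^{\mu+j-m-i}(1+o(1)),$$

where $(\cdot)_i$ is the falling factorial. After row and column factors are removed, the matrix tends to $[(\mu+j-m)_i]$. Its determinant is a nonzero Vandermonde determinant. QED

Put $e_\theta=(\cos\theta,\sin\theta)$. The next lemma does not require $k\ge0$.

**Lemma 2.** *Let $k\in C^2(\mathbb R^2)$ decay exponentially with its derivatives to order two, with $\int k=1$ and $k(0)\ne0$. Suppose $\Delta_2\ge0$ on $\mathcal W$.*

*(i) There are a vector $\xi$, an even $C^2$ function $\kappa$ and a positive function $\rho$ such that, for all real $t$ and $\theta$,*

$$k(te_\theta)=e^{t\xi^Te_\theta}\kappa(\rho(\theta)t). \tag{3.2}$$

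*(ii) Suppose also that $k\in C^3$ with exponentially decaying third derivatives, and that no $D\in\mathcal W$ has $\Delta_3(D)<0<\Delta_2(D)$. Then $k$ is Gaussian or variance-gamma.*

**Proof:** Fix $\theta$ and use orthonormal coordinates $(t,u)$ with the $t$-axis along $e_\theta$. Put $q(t)=k(t,0)$. For $t_0<0$, let $b_0(t)=(t-t_0)^{1/2}$ and take $\chi\in C_c^\infty(t_0,\infty)$. For small $|\eta|$ and $\epsilon>0$, define

$$D'=\{t\ge t_0,\ |u/\epsilon-\eta\chi(t)|\le b_0(t)\},$$

$$D''=\{t\ge t_0,\ |u|\le\epsilon b(t)\},\qquad b=(t-t_0+\eta\chi)^{1/2}.$$

Both sets contain $0$. Their upper boundaries are concave with positive slope, and their lower boundaries are convex with negative slope. Intersecting finitely many tangent half-planes shows that each is a limit of members of $\mathcal W$. Below, one-dimensional integrals run over $(t_0,\infty)$.

*Step 1: the second order condition.* Put $F=(k,k_t,k_u)^T(t,0)$. Substituting $u=\epsilon u'$ and using dominated convergence gives

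$$\Delta_2(D')=8\eta\epsilon^4\det\Big[\int Fb_0,\ \int Ftb_0,\ \int F\chi b_0\Big]+o(\epsilon^4). \tag{3.3}$$

Since $\eta$ may have either sign, the determinant vanishes for every $\chi$. For very negative $t_0$, its upper left $2\times2$ minor is nonzero by Lemma 1. Hence $k_u=Ak+Bk_t$ on the half-line $t>t_0$, $u=0$, for unique constants $A$ and $B$. Letting $t_0\to-\infty$ gives

$$k_u=Ak+Bk_t\quad\text{on }u=0. \tag{3.4}$$

*Step 2: solving (3.4).* Put $\xi=\nabla k(0)/k(0)$ and $h(x)=e^{-\xi^Tx}k(x)$, so that $\nabla h(0)=0$. Evaluating (3.4) at the origin shows that it is equivalent to $h_u=Bh_t$ on the line. In terms of $H(t,\theta)=h(te_\theta)$,

$$H_\theta=B(\theta)\,tH_t. \tag{3.5}$$

Because $k$ decays, $H$ is not constant in $t$ for any $\theta$. So locally $B=H_\theta/(tH_t)$ at a suitable fixed $t$, and $B$ is $C^1$ and periodic. Integrating (3.5) gives (3.2), with $\kappa=H(\cdot,0)$ and $\rho(\theta)=\exp\int_0^\theta B$.

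Now $\kappa(-t)=H(t,\pi)=\kappa(\rho(\pi)t)$, so $\kappa(t)=\kappa(\rho(\pi)^2t)$. Since $\kappa$ is continuous and not constant, $\rho(\pi)=1$. Thus $\kappa$ is even, which proves (i). Comparing $t$ with $-t$ in (3.2) also shows that $\kappa$ decays exponentially.

*Step 3: the third order condition.* Choose $\theta$ at which $B$ is maximal, and put $\mathcal L=\partial_u-A-B\partial_t$. On the line $u=0$ we have $\mathcal Lk=0$. Therefore $\partial_u\mathcal Lk$ and $\mathcal L^2k$ agree there. Their common value is

$$g(t)=e^{t\xi^Te_\theta}(h_{uu}-B^2h_{tt})(t,0).$$

The chain rule gives $H_{\theta\theta}=t^2h_{uu}-tH_t$. Differentiating (3.5) gives $H_{\theta\theta}=(B'+B^2)tH_t+B^2t^2H_{tt}$. Since $B'(\theta)=0$,

$$g(t)=(1+B^2)\,e^{t\xi^Te_\theta}H_t(t,\theta)/t\not\equiv0. \tag{3.6}$$

By row operations, the six derivatives in $\Delta_3$ may be replaced by

$$k,\quad k_t,\quad k_{tt},\quad\mathcal L^2k,\quad\mathcal Lk,\quad\partial_t\mathcal Lk .$$

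Put $u=\epsilon u'$ and let $\epsilon\to0$. The first four tend to $J=(q,q',q'',g)^T$. The last two, divided by $\epsilon$, tend to $u'g$ and $u'g'$. Order the monomials as $1,t,t^2,u^2,u,tu$. On $D''$ the limiting matrix is block diagonal, by parity in $u'$. For an absolute constant $C\ne0$,

$$\Delta_3(D'')=C\epsilon^{12}\det\Big[\int Jb,\int Jtb,\int Jt^2b,\int Jb^3\Big]\det\Big[\int g^{(i)}t^jb^3\Big]_{i,j<2}+o(\epsilon^{12}). \tag{3.7}$$

In the same way, for an absolute constant $C'\ne0$,

$$\Delta_2(D'')=C'\epsilon^5\det\Big[\int q^{(i)}t^jb\Big]_{i,j<2}\int gb^3+o(\epsilon^5). \tag{3.8}$$

Take $t_0$ very negative. By Lemma 1, the last determinant in (3.7) and both factors in (3.8) are nonzero at $\eta=0$. They remain so for small $\eta$.

Since $b^3=(t-t_0)b+\eta\chi b$, the first determinant in (3.7) equals $\eta(E(\chi)+o(1))$ as $\eta\to0$, where

$$E(\chi)=\det\Big[\int Jb_0,\ \int Jtb_0,\ \int Jt^2b_0,\ \int J\chi b_0\Big].$$

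Suppose $E(\chi)\ne0$. A small $\eta$ of suitable sign, followed by a small $\epsilon$, gives $\Delta_3(D'')<0$ and $\Delta_2(D'')\ne0$. The same then holds for some member of $\mathcal W$, on which $\Delta_2$ must be positive. This is contrary to hypothesis.

So $E(\chi)=0$ for every $\chi$. The upper left $3\times3$ minor is nonzero by Lemma 1. As in Step 1, $g$ is a linear combination of $q,q',q''$ on all of $\mathbb R$.

*Step 4: solving the resulting equation.* By (3.2) and (3.6), $\kappa'(t)/t$ is a linear combination of $\kappa,\kappa',\kappa''$. The coefficient of $\kappa'$ vanishes by parity, so

$$\kappa'(t)/t=a_0\kappa(t)+a_2\kappa''(t). \tag{3.9}$$

If $a_2=0$, then $\kappa(t)=\kappa(0)e^{a_0t^2/2}$ with $a_0<0$.

If $a_2\ne0$, write (3.9) as $\kappa''+(1-2\nu)\kappa'/t=\lambda\kappa$. This is a transformed Bessel equation (Watson, 1944). For $\lambda\le0$, its solutions are combinations of powers and logarithms, or oscillate with a power envelope. None except zero decays exponentially. For $\lambda>0$, the decaying solutions are multiples of $t^\nu\mathcal K_\nu(\sqrt\lambda t)$, where $\mathcal K_\nu$ is the modified Bessel function of the second kind. Boundedness at zero requires $\nu>0$, and then

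$$\kappa(t)=\text{const}\cdot\int_0^\infty e^{-\lambda t^2/(4z)}z^{\nu-1}e^{-z}\,dz. \tag{3.10}$$

In both cases $\kappa''(0)=\lim_{t\to0}\kappa'(t)/t\ne0$. By (3.2),

$$\rho(\theta)^2\kappa''(0)=e_\theta^T\nabla^2h(0)e_\theta\quad\text{for all }\theta .$$

Hence $k(x)=e^{\xi^Tx}\kappa(\sqrt{x^TPx})$ for a positive definite matrix $P$. In the first case $k$ is Gaussian. In the second, integrating (3.10) first over $x$ and then over $z$ gives (2.1) with $p=\nu+1$. QED

**Proposition 3.** *Let $d\ge3$ and $s\ge3$. Suppose $K$ satisfies (K) and is neither Gaussian nor variance-gamma.*

*(a) There is a convex body $\Omega$ such that $\sup_{y\in\Omega}\|Q_s(D_{y,\gamma})^{-1}\|\to\infty$ as $\gamma\to0$. Thus $K$ is not universal of order $s$.*

*(b) For $j=2$ or $j=3$, there is a convex polytope $\Omega$ such that, for every sufficiently small $\gamma$, $Q_j(D_{y,\gamma})$ is singular at some $y\in\Omega$.*

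**Proof:** We first show that some planar marginal of $K$ is neither Gaussian nor variance-gamma. Suppose not. On each line through $0$, the moment generating function $M$ of $K$ is then either the exponential of a quadratic, or the power $-p$ of a quadratic with two distinct real roots. The restriction to a line determines which case holds, and determines $p$.

Any two such lines lie in a plane, so the case and $p$ are the same for all lines. Thus $\log M$ or $M^{-1/p}$ is analytic near zero and quadratic on every line through zero. It is therefore a quadratic polynomial. Its quadratic part is definite, with the sign it has on each line. So $K$ is Gaussian or variance-gamma, a contradiction.

Rotate so that the marginal in question is $k$. By (K), $k(0)>0$. Lemma 2 gives $D=\{n_i^Tx\le c_i\}\in\mathcal W$ with

$$\Delta_2(D)<0\qquad\text{or}\qquad\Delta_3(D)<0<\Delta_2(D). \tag{3.11}$$

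Let $j=2$ in the first case and $j=3$ in the second.

(a) The sets $D-\tau v$, $\tau\ge0$, belong to $\mathcal W$ and increase to $\mathbb R^2$, where $\Delta_j=1$. So $\Delta_j$ vanishes on one of them, which we now call $D$. By (3.1), $Q_s(D\times\mathbb R^{d-2})$ is singular.

Choose $\tau$ so large that all $c_i'=c_i+\tau n_i^Tv$ are negative, and put

$$-\Omega=\{(x,z):n_i^Tx\le c_i'|z|^2\text{ for all }i\}\cap\{|w|\le1\}.$$

This is a convex body, because $c_i'<0$. Fix a unit vector $e\in\mathbb R^{d-2}$ and let $y=-(\gamma\tau v,\sqrt\gamma\,e)$. Since $c_i\ge0$, we have $y\in\Omega$ for small $\gamma$. On any bounded region, and for small $\gamma$, the set $D_{y,\gamma}$ is given by

$$n_i^Tx\le c_i'\,|e+\sqrt\gamma z|^2-\tau n_i^Tv\quad\text{for all }i .$$

The right side tends to $c_i$. Hence $D_{y,\gamma}\to D\times\mathbb R^{d-2}$, which proves (a).

(b) Return to the set $D$ in (3.11). Since $\Delta_1(D)>0$, (3.1) gives $\det Q_j(D\times\mathbb R^{d-2})<0$. This remains true when $D$ is replaced by its intersection $\Pi$ with a large square centered at $0$. The sets

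$$C_L=\{(x,z):z_1\ge-L,\ x\in(1+z_1/L)\Pi\}$$

converge to $\Pi\times\mathbb R^{d-2}$ as $L\to\infty$. Fix $L$ with $\det Q_j(C_L)<0$.

Let $w_0$ have $z_1=-L$ and all other coordinates zero. Then $C_L-w_0$ is a polyhedral cone. Put $-\Omega=(C_L-w_0)\cap[-1,1]^d$. For small $\gamma$, the point $y=\gamma w_0$ lies in $\Omega$, and $D_{y,\gamma}\to C_L$. So the determinant is negative at this point for all small $\gamma$. At a fixed interior point of $\Omega$ it tends to one. By continuity it vanishes on the segment joining the two points. QED

For product kernels, second order is already too much.

**Proposition 4.** *Let $d\ge3$ and $s\ge2$. Suppose $K(w)=\prod_ik_*(w_i)$ satisfies (K), that $(\log k_*)''(0)\ne0$, and that $k_*$ is not Gaussian. Then conclusion (a) of Proposition 3 holds, and conclusion (b) holds with $j=2$.*

**Proof:** Take $k(x)=k_*(x_1)k_*(x_2)$ and suppose $\Delta_2\ge0$ on $\mathcal W$. In the notation of Lemma 2, $h(x)=h_*(x_1)h_*(x_2)$, and $\nabla^2h(0)$ is a nonzero multiple of the identity. By (3.2), $\rho$ is constant, so $h$ is spherical.

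Then $\Psi(r)=h_*(\sqrt r)/h_*(0)$ is continuous and satisfies $\Psi(r+r')=\Psi(r)\Psi(r')$. As in Maxwell's characterization of the normal law, this makes $k_*$ Gaussian, a contradiction. So the first case of (3.11) occurs, and the rest of the proof of Proposition 3 applies. QED

**Remarks:**

1. Variance-gamma densities have unbounded support. Propositions 1–3 therefore show that a compactly supported kernel satisfying (K) and universal of order $s$ exists if and only if $d\le2$ or $s\le2$.

2. Variance-gamma characteristic functions decay only polynomially. So for $d,s\ge3$, the Gaussians are the only universal kernels satisfying (K) that have integrable derivatives of every order.

3. Proposition 3(a) uses the sign of $K$ only to obtain a planar marginal that is nonzero at the origin and is neither Gaussian nor variance-gamma. It therefore extends to signed, compactly supported $C^s$ kernels with some planar marginal nonzero at the origin. These include products of compactly supported $C^s$ higher order kernels that do not vanish at zero.

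4. We have not determined exactly which variance-gamma kernels are universal. Proposition 1(b) covers spherical ones with large $\nu$, and gives no explicit value of $\nu_0$.

As an example, take $s=2$ and the two usual multivariate forms of the Epanechnikov kernel. These are only Lipschitz, so (K) does not hold. Their first derivatives are bounded and exist almost everywhere, which is enough for the arguments used below.

For the spherical form $K\propto(1-|w|^2)_+$, condition (2.3) holds with $\psi_0=(1-r^2)_+$ and $\psi_1=\lambda 1[r<1]$, for any $\lambda>0$. Only $R\le1$ need be considered. The form (2.4) equals $R^d$ times

$$\Big(\frac1d-\frac{R^2}{d+2}\Big)a_0^2+\Big(\frac{1+\lambda}{d+1}-\frac{R^2}{d+3}\Big)a_0(a_1R)+\frac{\lambda}{d+2}(a_1R)^2. \tag{3.12}$$

As a form in $(a_0,a_1R)$ it is affine in $R^2$, so it suffices to check $R^2=0$ and $R^2=1$. The two conditions are

$$(1+\lambda)^2<\frac{4\lambda(d+1)^2}{d(d+2)},\qquad\Big(\lambda+\frac2{d+3}\Big)^2<\frac{8\lambda(d+1)^2}{d(d+2)^2}.$$

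Both hold with $\lambda=7/10$ for $d=1,2,3,4$. In these dimensions the spherical kernel satisfies (1.3) on every convex body.

The product form has marginal $k\propto(1-x_1^2)_+(1-x_2^2)_+$. On the line $x=(t,t/2)$, $|t|<1$, the functions $k,\partial_1k,\partial_2k$ are proportional to

$$(1-t^2)(1-t^2/4),\qquad t(1-t^2/4),\qquad t(1-t^2).$$

These are linearly independent, so (3.4) fails. Equation (3.1) and Lemma 1 with $n=2$ remain valid, because integration by parts does. Expansion (3.3) remains valid, because $\nabla k$ is bounded and is continuous at all but two points of the line. Step 1 of Lemma 2 therefore yields $D\in\mathcal W$ with $\Delta_2(D)<0$. By the construction in Proposition 3(b), for every $d\ge3$ there is a fixed convex polytope on which the second order estimator is undefined at some point, for every small window width.

## 4. Conclusion

In three or more dimensions, and at order three or more, the invertibility assumption behind the derivative correction places a severe restriction on the kernel. Among kernels satisfying (K), it can hold on all convex bodies only for Gaussian and variance-gamma kernels. It does hold for Gaussian kernels and for sufficiently smooth Matérn kernels. Within this class, compact support is possible exactly when the dimension or the order is at most two.

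## References

Bearse, P. and P. Rilstone (2009). Higher order bias reduction of kernel density and density derivative estimation at boundary points. *Advances in Econometrics* 25, 319–331.

Bertin, K. and N. Klutchnikoff (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.

Gasser, T. and H.-G. Müller (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, 23–68. Springer.

Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 293–302.

Hazelton, M. L. and J. C. Marshall (2009). Linear boundary kernels for bivariate density estimation. *Statistics and Probability Letters* 79, 999–1003.

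Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing* 3, 135–146.

Kelker, D. (1970). Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A* 32, 419–430.

Koornwinder, T. (1975). Two-variable analogues of the classical orthogonal polynomials. In *Theory and Application of Special Functions*, 435–495. Academic Press.

Kotz, S., T. J. Kozubowski and K. Podgórski (2001). *The Laplace Distribution and Generalizations*. Birkhäuser.

Müller, H.-G. and U. Stadtmüller (1999). Multivariate boundary kernels and a continuous least squares principle. *Journal of the Royal Statistical Society B* 61, 439–458.

Ruppert, D. and M. P. Wand (1994). Multivariate locally weighted least squares regression. *Annals of Statistics* 22, 1346–1370.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
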